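# On the Cost of Non-Randomization in Nonparametric Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Hande select the largest of $k$ bounded means by replacing each observation with a Bernoulli variable. The resulting randomized procedure is maximin, and they showed that its non-randomized version errs at most twice as often. We ask how many observations non-randomization really costs. For fixed $k$ and $P^*>1/2$, over all distributions on $[0,1]$, the answer is $4/(3d)+o(1/d)$ per population as the indifference distance $d$ tends to zero. The total sample size is of order $d^{-2}$, and the constant $4/3$ depends on neither $k$ nor $P^*$. We also prove a finite-sample inequality for convex acceptance regions of probability above $1/2$, in which the factor two is replaced by an additive error and a logarithmic enlargement of the region. The threshold $1/2$ cannot be lowered uniformly in $k$. In subset selection, the inequality applies to a majority rule, whereas the most probable subset can contain the best population with probability at most $4/k$ when $k$, and then $n$, are large.

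**Key Words:** Selection and ranking, nonparametric, derandomization, deficiency, Ehrhard's inequality.

**AMS subject classification:** Primary 62F07, 62G99. Secondary 60E15.

## 1 Introduction

Two formulations of the selection problem are standard: the indifference zone approach of Bechhofer (1954) and the subset approach of Gupta (1956). Gupta and Hande (1990) treated both for populations ranked by the mean of a bounded function. They scale the observations to $[0,1]$, replace each value $x$ by a Bernoulli variable with parameter $x$, and apply a binomial procedure. The same device underlies the minimax regret rules of Schlag (2006) and Stoye (2009).

In the indifference zone this gives a maximin procedure $R_1$, whose decision depends on auxiliary coin tosses. Gupta and Hande therefore proposed a procedure $R_2$, which takes the most probable decision of $R_1$ given the data. They proved

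$$1-P(CS|R_2)\le 2\,[1-P(CS|R_1)], \tag{1}$$

where $CS$ denotes a correct selection. The factor two is attained. Take one observation from each of two populations, one Bernoulli with mean $d+\epsilon$ and the other constant at $\epsilon$. The two error probabilities are $1-d-\epsilon$ and $(1-d)/2$.

An experimenter who relies on (1) must design $R_1$ for the level $(1+P^*)/2$, which multiplies the sample size by a constant greater than one. Yet $R_2$ was the better procedure in the simulations of Gupta and Hande. This leads to our question: *how many more observations does $R_2$ need than $R_1$?*

Let $n_i(d)$ be the sample size that $R_i$ needs for the guarantee $P^*$ when the best mean leads by $d$ and the distributions on $[0,1]$ are otherwise arbitrary. For fixed $k\ge2$ and $1/2<P^*<1$ we prove

$$n_2(d)-n_1(d)=\frac{4}{3d}+o\Big(\frac1d\Big)\qquad(d\to0).$$

This is a deficiency in the sense of Hodges and Lehmann (1970). Of the constant $4/3$, the part $1$ is due to ties. The part $1/3$ is due to skewness and comes from Ramanujan's estimate of a Poisson distribution function at its mean.

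The factor two is the usual price of a majority vote; see Gasparin and Ramdas (2024) and the references there. Chernozhukov et al. (2023) remove it under high-level conditions for $p$-values obtained by sample splitting. For $R_2$ we know of no earlier improvement on (1). The normal approximation for the binomial procedure goes back to Sobel and Huyett (1957), and Wu and Chen (2026) study least favorable binomial configurations. The analysis of $R_2$ does not reduce to the binomial case. Our main tool is the inequality of Ehrhard (1983), which Fogarty (2026) has used to compare Gaussian probabilities of convex sets above the median.

Section 2 contains the finite-sample inequality and the main theorem. Subset selection is treated in Section 3, and examples are given in Section 4.

## 2 Indifference Zone Approach

Let $X_{ij}\in[0,1]$, $j=1,\dots,n$, be the scaled observations from population $\Pi_i$, $i=1,\dots,k$. They are independent, and those from $\Pi_i$ have distribution $F_i$. All distributions on $[0,1]$ are allowed. Put

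$$\theta_i=EX_{i1},\qquad \sigma_i^2=\operatorname{Var}X_{i1},\qquad v_i=E[X_{i1}(1-X_{i1})],\qquad \rho=\max_i\frac{\sigma_i^2}{\sigma_i^2+v_i},$$

with $0/0=0$. Note that $\sigma_i^2+v_i=\theta_i(1-\theta_i)$ and $\rho\le1$. We label the best population $\Pi_1$, and write $\mathcal F_d$ for the set of $F=(F_1,\dots,F_k)$ with $\theta_1\ge\theta_j+d$ for all $j>1$.

Given the data $X$, let $Z_{ij}$ be independent Bernoulli variables with parameters $X_{ij}$. Put $T_i=\sum_jX_{ij}$ and $S_i=\sum_jZ_{ij}$. Let $U_1,\dots,U_k$ be uniform on $(-\frac12,\frac12)$, independent of each other and of everything else.

**Procedure $R_1$:** Select the population with the largest $S_i+U_i$. Let $\psi_i$ be the conditional probability, given $X$, that this is $\Pi_i$.

**Procedure $R_2$:** Select the population with the largest $\psi_i$. Ties are broken uniformly.

For $y\in\mathbb R^k$ let $\|y\|=\max_i|y_i|$ and $D(y)=y_1-\max_{j>1}y_j$. Then $\psi_1=P(D(S+U)>0\,|\,X)$, and $R_2$ is correct whenever $\psi_1>1/2$. The standard normal distribution function is $\Phi$, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables.

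We first replace the data and the coin tosses by independent normal vectors.

**Lemma 2.1:** *There is an absolute constant $A_0$ with the following property. Let $0<\eta\le1/2$ and $r=A_0\log(nk/\eta)$. On an extended probability space there are normal vectors $Y,N$ and a $\sigma$-field $\mathcal G$ such that:*

1. *The $2k$ coordinates are independent. $Y_i$ has mean $n\theta_i$ and variance $n\sigma_i^2$, and $N_i$ has mean $0$ and variance $nv_i$.*
2. *$X$ and $Y$ are $\mathcal G$-measurable, $N$ is independent of $\mathcal G$, and $S$ has the same conditional law given $\mathcal G$ as given $X$.*
3. *The event $\Omega_0=\{\|T-Y\|\le r,\ \|S-Y-N\|\le r\}$ has probability at least $1-\eta^2$.*

*Consequently $\Omega_1=\{P(\Omega_0|\mathcal G)\ge1-\eta\}$ has probability at least $1-\eta$, and $\|T-Y\|\le r$ on $\Omega_1$.*

**Proof:** We use the following case of a theorem of Sakhanenko (1984); see Zaitsev (2002, Theorem 1). A sum $W$ of $n$ independent $[0,1]$-valued variables can be coupled with a normal variable $W'$ of the same mean and variance so that $Ee^{\kappa_0|W-W'|}\le2n$, where $\kappa_0>0$ is absolute. The quantile coupling minimizes the expectation of a convex function of $W-W'$, so it also satisfies this bound.

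Using auxiliary uniform variables, couple each $T_i$ in this way with $Y_i$, and let $\mathcal G=\sigma(X,Y)$. Conditionally on $\mathcal G$, couple each $S_i$ in the same way with $T_i+\sqrt{V_i}H_i$, where $V_i=\sum_jX_{ij}(1-X_{ij})$ and $H_i$ is standard normal. The $H_i$ are independent of each other and of $\mathcal G$. Put $N_i=\sqrt{nv_i}H_i$.

For $t>0$, each of the following fails with probability at most $2ne^{-t}$:

$$|T_i-Y_i|\le t/\kappa_0,\qquad |S_i-T_i-\sqrt{V_i}H_i|\le t/\kappa_0,$$
$$|H_i|\le\sqrt{2t},\qquad |V_i-nv_i|\le\sqrt{2nv_it}+t .$$

The last is Bernstein's inequality. It implies $|\sqrt{V_i}-\sqrt{nv_i}|\le3\sqrt t$, as one sees by treating $nv_i\ge t$ and $nv_i<t$ separately. Taking $t=\log(8nk/\eta^2)$ proves item 3. The final assertion follows from Markov's inequality and the $\mathcal G$-measurability of $T-Y$. □

In the normal model a majority vote loses nothing above the median. Ehrhard's inequality states that, for a Gaussian measure $\gamma$, convex sets $K,K'$ of positive measure and $0<\lambda<1$,

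$$\Phi^{-1}\gamma(\lambda K+(1-\lambda)K')\ge\lambda\,\Phi^{-1}\gamma(K)+(1-\lambda)\,\Phi^{-1}\gamma(K').$$

**Lemma 2.2:** *Let $K$ be an open or closed convex set. Put $h(y)=P(y+N\in K)$, $p=Eh(Y)$ and $w=E[h(Y)(1-h(Y))]$. Suppose $0\le u\le1$ and $\Phi(u)<p$, and put $q=P(h(Y)>\Phi(u))$. Then either $q=1$, or*

$$\Phi^{-1}(q)\ge(\Phi^{-1}(p)-u)\sqrt{1+a^2} \tag{2}$$

*for some $a\ge\max\{\sqrt{(1-\rho)/\rho},\ w-(q-p)\}$. In either case $q\ge p-(\Phi(u)-\frac12)$.*

**Proof:** Assume $q<1$. Then $p<1$, and $Y$ is not constant, so $\rho>0$.

By Ehrhard's inequality, $\zeta=\Phi^{-1}\circ h$ is concave on $\{h>0\}$. Apply the inequality again to the convex sets $\{\zeta>s\}$. It shows that the non-increasing function

$$f(s)=\Phi^{-1}P(\zeta(Y)>s)$$

is concave where it exceeds $-\infty$. Moreover $p=\int\Phi(f(s))\,d\Phi(s)$.

Since $p>\Phi(u)$, we have $f(s)>-\infty$ for some $s>u$. Since $f(u)=\Phi^{-1}(q)<\infty$, concavity makes $f$ finite near $u$. Hence there is $a\ge0$ with

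$$f(s)\le f(u)-a(s-u)\quad\text{for all } s. \tag{3}$$

Integration gives $p\le\Phi\big((f(u)+au)/\sqrt{1+a^2}\big)$, which implies (2). The last assertion of the lemma follows because $\Phi(z)-\Phi(z-u)\le\Phi(u)-\frac12$ for $0\le u\le z$.

It remains to bound $a$ from below. Put $w_-=E[h(Y);\,h(Y)\le\Phi(u)]$. Then $w\le q-p+2w_-$, and by (3),

$$w_-=\int_{-\infty}^u[\Phi(f(s))-\Phi(f(u))]\,d\Phi(s)\le\frac a{\sqrt{2\pi}}\int_{-\infty}^1(1-s)\,d\Phi(s)\le\frac a2 .$$

Thus $a\ge w-(q-p)$.

Finally, let $a_0=\sqrt{(1-\rho)/\rho}$ and suppose $a_0>0$. Write $Y$ and $N$ in terms of standard normal vectors $G$ and $H$. Since $v_i\ge a_0^2\sigma_i^2$, a change in $G$ of Euclidean length at most $a_0$ has the same effect on $Y+N$ as a shift of $H$ of length at most $1$. By the Neyman–Pearson lemma, such a shift changes $\zeta$ by at most $1$. The Gaussian isoperimetric inequality (Borell, 1975) now gives $f(u-1)\ge f(u)+a_0$. Comparison with (3) shows that $a\ge a_0$. □

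For $C\subset\mathbb R^k$ write $C^r=C+[-r,r]^k$.

**Theorem 2.1:** *There is an absolute constant $A$ such that the following holds for all $n,k,F$. Let $C$ be closed and convex, let $0<\epsilon<1/2$, and put $r=A\log(nk/\epsilon)$. If $p=P(S\in C)>\frac12+\epsilon$, then*

$$P\Big\{P(S\in C^r\,|\,X)>\tfrac12\Big\}\ \ge\ \Phi\Big(\frac{\Phi^{-1}(p-\epsilon)}{\sqrt\rho}\Big)-\epsilon\ \ge\ p-2\epsilon .$$

*Here the $\Phi$-term is read as $1$ if $\rho=0$.*

**Proof:** Apply Lemma 2.1 with $\eta=\epsilon/3$, and call its radius $r_0$. In Lemma 2.2 take $K=C^{r_0}$ and $\Phi(u)=\frac12+\eta$. Then $Eh(Y)\ge p-\eta^2$, so

$$\Phi^{-1}(Eh(Y))-u\ge\Phi^{-1}(p-\epsilon)>0 .$$

On $\Omega_1$ we have $P(S\in C^{2r_0}|X)\ge h(Y)-\eta$. Choose $A$ so that $r\ge2r_0$. The left side in the theorem is then at least $q-\eta$, and (2) applies with $\sqrt{1+a^2}\ge1/\sqrt\rho$. □

**Corollary 2.1:** *There is an absolute constant $A'$ with the following property. Let $0<\theta_1<1$ and $\epsilon=A'\log(nk)/\sqrt{n\theta_1(1-\theta_1)}$. If $P(CS|R_1)>\frac12+\epsilon$, then*

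$$P(CS|R_2)\ge\Phi\Big(\frac{\Phi^{-1}(P(CS|R_1)-\epsilon)}{\sqrt\rho}\Big)-\epsilon\ge P(CS|R_1)-2\epsilon .$$

**Proof:** Apply Theorem 2.1 with $1/(2nk)$ in place of $\epsilon$ and with $C=\{D\ge2r+1\}$. If $S\in C^r$, then $D(S)\ge1$ and $R_1$ is correct. Also

$$P(CS|R_1)-P(S\in C)\le P(0\le D(S)<2r+1)\le(2r+2)\max_sP(S_1=s).$$

The last maximum is at most $1/\sqrt{n\theta_1(1-\theta_1)}$. □

The exact cost of $R_2$ depends on effects of bounded size in the totals, and these are lost in Lemma 2.1. The next two lemmas recover them.

**Lemma 2.3:**

*[1] There is an absolute constant $\kappa>0$ with the following property. If $W$ is a sum of $m$ independent Bernoulli variables, $l$ is an integer and $EW\ge l+\frac16$, then $P(W>l)-P(W<l)\ge\kappa/m^2$.*

*[2] For each $0<s<\frac16$ there is an integer $l\ge1$ such that a Poisson variable $W$ with mean $l+s$ has $P(W>l)<P(W<l)$.*

**Proof:** For $1\le l<m$, let $z_{l,m}$ be the value of $[\frac12-P(W<l)]/P(W=l)$ when $W$ is binomial $(m,l/m)$. Let $y_l$ be its value when $W$ is Poisson with mean $l$. We use two published results, both restated by Dmitriev and Zhukovskii (2018).

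- Jogdeo and Samuels (1968): $z_{l,m}$ decreases to $y_l$ in the range $m\ge2l$, and $z_{l,m}>\frac12$ for $l<m<2l$.
- Flajolet et al. (1995), proving Ramanujan's conjecture: $y_l=\frac13+\frac4{135(l+\alpha_l)}$ with $\frac2{21}\le\alpha_l\le\frac8{45}$.

In particular $y_l\ge\frac13+\frac1{40l}$ and $y_l\to\frac13$.

For [1], the case $l<0$ is trivial. Otherwise, by monotonicity, we may take $EW=l+\frac16$. By Hoeffding (1956, Corollary 2.1), the minimum of $Eg(W)$ for a given mean is attained when the success probabilities take at most one value other than $0$ and $1$. After deleting the constant summands and relabelling $l$ and $m$, we may therefore assume that $W$ is binomial and $0\le l<m$. If $l=0$, then $P(W>0)\ge1-e^{-1/6}$.

Let $l\ge1$. For the binomial law with mean $l+s$, $0\le s\le\frac16$, put

$$b(s)=P(W=l),\qquad H(s)=\tfrac12[P(W>l)-P(W<l)].$$

Then $H(0)=(z_{l,m}-\frac12)b(0)$. With $l_*=\min(l,m-l)$, differentiation gives

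$$H'(s)=\frac{b(s)}2\Big[\frac l{l+s}+\frac{m-l}{m-l-s}\Big]\ge b(s)\Big(1-\frac s{2l_*}\Big),$$

$$(\log b)'(s)=-\frac s{l+s}-\frac s{m-l-s}\ge-\frac{11s}{5l_*}.$$

Thus $H'(s)\ge b(0)\big[1-(\frac s2+\frac{11}{10}s^2)/l_*\big]$. Integrating,

$$H(\tfrac16)\ge b(0)\Big[z_{l,m}-\frac13-\frac1{100\,l_*}\Big]\ge\frac{b(0)}{100\,m}.$$

For the last step use $z_{l,m}\ge y_l$ if $m\ge2l$, and $z_{l,m}>\frac12$ otherwise. Since $l$ is the mode at $s=0$, we have $b(0)\ge1/(m+1)$. This proves [1].

For [2], define $b$ and $H$ in the same way for the Poisson law. Then $H(0)=(y_l-\frac12)b(0)$, and $H'(s)=\frac12P(W\in\{l-1,l\})\le b(0)$ for $s\ge0$. Hence $H(s)\le(y_l-\frac12+s)b(0)$, which is negative for large $l$. □

Applying [1] conditionally on $X$ to $W=S_1+n-S_j$, with $l=n$, we obtain

$$T_1-T_j\ge\tfrac16\quad\Longrightarrow\quad P(S_1+U_1>S_j+U_j\,|\,X)\ge\tfrac12+\frac{\kappa}{8n^2}. \tag{4}$$

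The next lemma is a version of the continuity correction of Esseen (1945). It does not require the observations to lie on a lattice.

**Lemma 2.4:** *Let $k$ be fixed, and let each $F_i$ depend on $n$ and converge weakly to the Bernoulli law with mean $1/2$. Then, uniformly in $t$, both $P(D(T+U)>t)$ and $P(D(T)+U_1>t)$ equal $P(D(Y)>t)+o(n^{-1/2})$.*

**Proof:** We first show that

$$\sup_x|P(T_i+U_i\le x)-P(Y_i\le x)|=o(n^{-1/2}). \tag{5}$$

Let $\varphi$ be the characteristic function of $X_{i1}-\theta_i$. Fix an odd multiple $M$ of $\pi$. By Esseen's smoothing inequality, the left side of (5) is at most

$$\int_{-M}^M\Big|\varphi(t)^n\,\frac{\sin(t/2)}{t/2}-e^{-n\sigma_i^2t^2/2}\Big|\,\frac{dt}{|t|}+O\Big(\frac1{M\sqrt n}\Big).$$

The third central moment $\mu_3$ tends to $0$, and $\sigma_i^2\to1/4$. On a small fixed interval about $0$ the integrand is

$$O\big((n|\mu_3|t^2+n|t|^3+|t|)\,e^{-nt^2/16}\big),$$

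so this interval contributes $o(n^{-1/2})$.

Next, $|\varphi(t)|^2\to\cos^2(t/2)$ uniformly on $[-M,M]$, together with its first two derivatives. Consider an interval of small radius $\delta$ about a nonzero multiple of $2\pi$. There $(|\varphi|^2)''\le-1/4$ for large $n$. Hence $|\varphi(t)|^2\le1-(t-t_n)^2/8$, where $t_n$ maximizes $|\varphi|$ on the interval. Since $|\sin(t/2)|\le\delta$ there, the interval contributes $O(\delta n^{-1/2})$.

The rest of $[-M,M]$ contributes an exponentially small amount. Letting $n\to\infty$, then $\delta\to0$, then $M\to\infty$ proves (5).

The event $\{D>t\}$ is monotone in each coordinate. Replacing the coordinates one at a time and using (5) gives the first assertion.

For the second, put $\Psi(x)=P(Y_1>x+t)$. By (5), it suffices to show that

$$E\Psi\big(\max_{j>1}T_j\big)-E\Psi\big(\max_{j>1}(T_j+U_j)\big)=O(1/n).$$

We have $\Psi'=O(n^{-1/2})$ and $\Psi''=O(1/n)$. If the two largest of $T_2,\dots,T_k$ differ by more than $1$, or if $k=2$, the two maxima differ by a single $U_j$. It has conditional mean zero, so this case contributes $O(1/n)$. The opposite case has probability $O(n^{-1/2})$ by (5), and so also contributes $O(1/n)$. □

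Let

$$B(\mu)=\int\Phi^{k-1}(x+\mu)\,d\Phi(x).$$

**Theorem 2.2:** *Fix $k\ge2$. Let $n\to\infty$ and let $d$ vary so that $\mu_n=2d\sqrt n\to\mu<\infty$, where $B(\mu)>1/2$. Then*

$$\inf_{F\in\mathcal F_d}P_F(CS|R_1)=B(\mu_n)+o(n^{-1/2}), \tag{6}$$

$$\inf_{F\in\mathcal F_d}P_F(CS|R_2)=B\Big(\mu_n-\frac4{3\sqrt n}\Big)+o(n^{-1/2}). \tag{7}$$

**Proof:** For the lower bounds we take an arbitrary sequence $F\in\mathcal F_d$ and pass to subsequences as needed. Use Lemma 2.1 with $\eta=n^{-5}$, so that $r=O(\log n)$. Define $u$ by $\Phi(u)=\frac12+\eta$, and put

$$p_t=P(D(Y+N)>t),\qquad h(y)=P(D(y+N)>0),\qquad Y'=Y-(2r,0,\dots,0).$$

*Step 1. Reduction to means near $1/2$.* Let $\bar\sigma^2=\max_i\theta_i(1-\theta_i)$. We may ignore the trivial case $\bar\sigma=0$. For $0\le t\le2r$ and large $n$ we claim that

$$p_t\ge E\prod_{j>1}\Phi\Big(\xi+\frac{n(\theta_1-\theta_j)-t}{\bar\sigma\sqrt n}\Big)\ge B\Big(\mu_n-\frac{2t}{\sqrt n}\Big)>\frac12 . \tag{8}$$

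Only the first inequality needs proof, and we may assume $p_t<1$. The second member of (8) is $P(D(Y+N+N')>t)$, where $N'$ is independent centered normal noise that raises every variance to $n\bar\sigma^2$. The function $\zeta(y)=\Phi^{-1}P(D(Y+N+y)>t)$ is concave, and it is finite near $0$ because $nd>t$. Therefore $\zeta(y)\le\zeta(0)+\langle\beta,y\rangle$ for some vector $\beta$, and

$$\tfrac12<E\Phi(\zeta(N'))\le\Phi\Big(\zeta(0)\big/\sqrt{1+\operatorname{Var}\langle\beta,N'\rangle}\Big).$$

It follows that $\zeta(0)>0$ and that the right side is at most $\Phi(\zeta(0))=p_t$. This proves (8).

On $\Omega_0$, the inequality $D(Y+N)>2r$ implies $D(S)\ge1$. Hence $P(CS|R_1)\ge p_{2r}-\eta$, and

$$\psi_1\ge h(Y')-\eta\quad\text{on }\Omega_1. \tag{9}$$

Lemma 2.2 with $K=\{D>2r\}$ then gives

$$P(CS|R_2)\ge q-\eta\ge p_{2r}-2\eta,\qquad\text{where } q=P(h(Y')>\Phi(u)). \tag{10}$$

If $p_{2r}$ has a limit above $B(\mu)$, both lower bounds hold. So assume $p_{2r}\to B(\mu)$. By (8), this forces $\bar\sigma\to1/2$ and

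$$2\sqrt n(\theta_1-\theta_j)\to\mu\quad(j>1),\qquad\theta_i\to\tfrac12\quad(1\le i\le k). \tag{11}$$

*Step 2. The procedure $R_1$.* Unconditionally the $Z_{ij}$ are independent Bernoulli variables with means $\theta_i$. Lemma 2.4 applied to them gives $P(CS|R_1)=p_0+o(n^{-1/2})$. By (8), $p_0\ge B(\mu_n)$. For $\theta=(\frac12+d,\frac12,\dots,\frac12)$ we have $p_0=B(\mu_n)+O(1/n)$. This proves (6).

*Step 3. The lower bound in (7) when $v=\max_iv_i\ge n^{-0.45}$.* Here the gain in Lemma 2.2 outweighs the coupling error. Keep $K=\{D>2r\}$, and let $v_i=v$. Further conditioning reduces the expected conditional variance, so

$$w=E\operatorname{Var}\big(1_K(Y+N)\,\big|\,Y\big)\ge E\operatorname{Var}\big(1_K(Y+N)\,\big|\,Y,(N_j)_{j\ne i}\big).$$

If $i=1$, the event $Y+N\in K$ says that $Y_1+N_1$ exceeds $\Lambda=2r+\max_{j>1}(Y_j+N_j)$. If $i>1$, it says that $Y_i+N_i$ is below $\Lambda=Y_1+N_1-2r$ and that $\Lambda$ exceeds the remaining coordinates. Call this last condition the side condition; it is absent when $i=1$.

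The conditional variance is at least $\Phi(1)\Phi(-1)$ when $|Y_i-\Lambda|\le\sqrt{nv}$ and the side condition holds. Both $\Lambda$ and the side condition are independent of $Y_i$. By (11), the density of $\Lambda$ restricted to the side condition is at least a constant times $n^{-1/2}$ on the interval $n\theta_i\pm2\sqrt n$. Also $P(|Y_i-n\theta_i|\le\sqrt n)\ge3/4$. Therefore $w\ge\kappa_1\sqrt v$ for a constant $\kappa_1>0$.

By Lemma 2.2, either $q=1$, or $q\ge p_{2r}+w/2$, or (2) holds with $a\ge w/2$. Since $p_{2r}\to B(\mu)\in(\frac12,1)$, in each case $q\ge p_{2r}+\kappa_2v-O(\eta)$ for a constant $\kappa_2>0$. By (8) and (10),

$$P(CS|R_2)\ge B(\mu_n)+\kappa_2n^{-0.45}-O(n^{-1/2}\log n).$$

This exceeds $B(\mu_n)$ for large $n$.

*Step 4. The lower bound in (7) when $v<n^{-0.45}$.* Now every $F_i$ tends to the Bernoulli law with mean $1/2$, and $\sigma_i\to1/2$. Define

$$\mathcal A=\{D(T)\ge\tfrac16,\ \psi_1\le\tfrac12\},\qquad J=\{y:\ D(y)>0,\ h(y)\le\Phi(u)\}.$$

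These describe, in the actual and the normal model, how $\Pi_1$ can lead and still lack a majority. We claim that

$$P(\mathcal A)\le P(Y\in J)+o(n^{-1/2}). \tag{12}$$

Put $L=n^{0.3}$. Since $nv<n^{0.55}$, we have $P(\|N\|>L/8)\le\eta$ for large $n$. Hence $P(\|S-T\|>L/4\,|\,X)\le2\eta$ on $\Omega_1$.

On $\mathcal A\cap\Omega_1$, at least two of the differences $T_1-T_j$ are at most $L$. For otherwise all competitors but one lose to $\Pi_1$ whenever $\|S-T\|\le L/4$. Then (4) would give $\psi_1\ge\frac12+\kappa/(8n^2)-2\eta>\frac12$.

Let $Q$ be the set of $y$ for which at least two of the differences $y_1-y_j$ lie in $[-4r,L]$. On $\mathcal A\cap\Omega_1$ we thus have $Y'\in Q$ and $D(Y')>-4r$. By (9) we also have $h(Y')\le\Phi(u)$. Consequently

$$P(\mathcal A)\le P(Y'\in Q\cap J)+P(Y'\in Q,\ -4r<D(Y')\le0)+\eta .$$

Any two of the differences of $Y$, or of $Y'$, have a joint density of order at most $1/n$. So the second term is $O(rL/n)$, and $P(Y\in Q)=O(L^2/n)$. The likelihood ratio of $Y'$ with respect to $Y$ has variance $O(r^2/n)$. By the Cauchy–Schwarz inequality,

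$$P(Y'\in Q\cap J)\le P(Y\in Q\cap J)+O(rL/n).$$

As $rL/n=o(n^{-1/2})$, (12) follows.

If $D(y)\le0$, then $h(y)\le1/2$. Therefore Lemma 2.2 with $K=\{D>0\}$, together with (8), gives

$$P(D(Y)>0)-P(Y\in J)=P(h(Y)>\Phi(u))\ge B(\mu_n)-\eta .$$

By Lemma 2.4,

$$P(D(T)\ge\tfrac16)\ge P(D(T)+U_1>\tfrac23)=P(D(Y)>\tfrac23)+o(n^{-1/2}).$$

Combining these two displays with (12), we get

$$P(CS|R_2)\ge P(D(T)\ge\tfrac16)-P(\mathcal A)\ge B(\mu_n)-P(0<D(Y)\le\tfrac23)-o(n^{-1/2}).$$

By (11), the density of $2D(Y)/\sqrt n$ converges uniformly to that of $\mu+\xi_1-\max_{j>1}\xi_j$, whose value at $0$ is $B'(\mu)$. Hence

$$P(0<D(Y)\le\tfrac23)=\frac{4B'(\mu)}{3\sqrt n}+o(n^{-1/2}),$$

which proves the lower bound in (7).

*Step 5. The upper bound in (7).* Fix $0<s<\frac16$, take $l$ from Lemma 2.3[2], and put $\lambda=l+s$. Let $\Pi_1$ be Bernoulli with mean $\frac12+d$. Let every other population have mean $\frac12$ and take only the values $0$ and $1-2\lambda/n$.

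Let $\nu_i$ be the number of nonzero observations from $\Pi_i$. For $j>1$ we have $E\nu_j=n/2+\lambda+O(1/n)$. Given the data, $S_1=\nu_1$ and $S_j=\nu_j-W_j$, where $W_j$ is binomial $(\nu_j,2\lambda/n)$. Outside an event of probability $O(1/n)$, all $|\nu_i-n/2|\le n^{2/3}$. The conditional laws of the $W_j$ then tend uniformly to the Poisson law with mean $\lambda$. Fix $l'>l$ such that this Poisson law gives probability less than $1/k$ to $[l',\infty)$.

Suppose $D(\nu)\le-l$, and let $j>1$ maximize $\nu_j$. For large $n$ there are three cases.

- If $\nu_j-\nu_1\ge l'$, then $\psi_1\le P(W_j\ge l'|X)<1/k$, so $R_2$ does not select $\Pi_1$.
- If all other competitors have $\nu_i<\nu_1$, then $\psi_1+\psi_j=1$. Also $\psi_1\le P(W_j>l|X)+\frac12P(W_j=l|X)<\frac12$, so again $R_2$ does not select $\Pi_1$.
- Otherwise two competitors have $\nu_i-\nu_1\in[0,l')$. This has probability $O(1/n)$.

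Since $D(\nu)$ is an integer, it follows that

$$P(CS|R_2)\le P(D(\nu)+U_1>\tfrac12-l)+O(1/n).$$

By Lemma 2.4 applied to the counts $\nu_i$, the right side is $B(\mu_n-(1+2s)/\sqrt n)+o(n^{-1/2})$. Letting $s\uparrow\frac16$ completes the proof. □

We can now answer the question of the introduction. Let $n_i(d)$ be the least $n_0$ such that $P_F(CS|R_i)\ge P^*$ for all $F\in\mathcal F_d$ and all $n\ge n_0$.

**Theorem 2.3:** *Fix $k\ge2$ and $\frac12<P^*<1$, and define $\tau$ by $B(\tau)=P^*$. As $d\to0$,*

$$n_1(d)=\frac{\tau^2}{4d^2}+o\Big(\frac1d\Big),\qquad n_2(d)=\frac{\tau^2}{4d^2}+\frac4{3d}+o\Big(\frac1d\Big).$$

**Proof:** Put $b_1=0$ and $b_2=4/3$. If $n=\tau^2/(4d^2)+b/d+O(1)$, then $\mu_n=\tau+(b+o(1))/\sqrt n$. Since $B'(\tau)>0$, Theorem 2.2 shows that, for small $d$, the procedure $R_i$ meets the requirement at this $n$ if $b>b_i$ and fails it if $b<b_i$.

Now let $b>b_i$ and take any $n\ge\tau^2/(4d^2)+b/d$. Choose $d'\le d$ with $n=\tau^2/(4d'^2)+b/d'$. For small $d$ the requirement holds on $\mathcal F_{d'}$, and $\mathcal F_{d'}$ contains $\mathcal F_d$. □

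**Remark 2.1:** Step 5 identifies configurations that are nearly least favorable for $R_2$. The inferior populations are two-point distributions whose upper value falls short of $1$ by order $1/n$. They gain $1/2$ in the totals by winning ties, and up to $1/6$ more through the skewness of their rounding errors. A shift of $2/3$ in the totals costs $4/(3d)$ observations.

## 3 Subset Selection Approach

Fix a constant $c\ge0$. In case of equal largest means, $\Pi_1$ is tagged as the best. The first two procedures below are those of Gupta and Hande, based on Gupta and Sobel (1960).

**Procedure $R_s(c)$:** Select the subset $\{i:\ S_i\ge\max_jS_j-c\}$.

**Procedure $R_s'(c)$:** Select the subset that $R_s(c)$ is most likely to select, given $X$. Ties are broken uniformly.

**Procedure $R_s''(c)$:** Include $\Pi_i$ if $P(S_i\ge\max_jS_j-c\,|\,X)>\frac12$. If no population qualifies, use $R_2$.

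**Theorem 3.1:** *Let $\epsilon$ and $r$ be as in Theorem 2.1. For all $n,k,F$ with $P(CS|R_s(c))>\frac12+\epsilon$,*

$$P(CS|R_s''(c+2r))\ge P(CS|R_s(c))-2\epsilon .$$

*The expected subset size of $R_s''(c+2r)$ is at most twice that of $R_s(c+2r)$.*

**Proof:** Apply Theorem 2.1 to $C=\{D\ge-c\}$, noting that $C^r\subset\{D\ge-c-2r\}$. For the size, observe that the conditional inclusion probabilities sum to at least $1$, and that the number of them exceeding $1/2$ is at most twice their sum. □

In large samples the $P^*$-condition calls for $c\sim\tau\sqrt n/2$. With $\epsilon=1/n$, the correction $2r=O(\log(nk))$ is of smaller order for fixed $k$. The most probable subset behaves very differently.

**Theorem 3.2:** *Fix $\frac12<P^*<1$. For every sufficiently large $k$ the following holds. Let all populations be constant at $1/2$, and let $c\sim\tau\sqrt n/2$, where $B(\tau)=P^*$. Then $P(CS|R_s(c))\to P^*$ as $n\to\infty$, but $P(CS|R_s'(c))\le4/k$ for all large $n$.*

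**Proof:** The first assertion is the central limit theorem. The data are constant, and the probability that $R_s(c)$ selects a given subset depends only on its size $m$. As $n\to\infty$ this probability tends to the corresponding probability $\gamma_m$ for the random set $\{i:\xi_i\ge\max_j\xi_j-\tau\}$.

Put $b=\sqrt{2\log k}$. As $k\to\infty$ we have $\tau\sim b$, so

$$\gamma_1\ge\Phi(-b-\tau)\,\Phi^{k-1}(b)=k^{-4+o(1)}.$$

For $5\le m\le k-5$, symmetry gives $\gamma_m\le\binom k5^{-1}$, which is less than $\gamma_1$ for large $k$.

If at least $k-4$ populations are selected, one of the half-lines $(-\infty,-\tau/2)$ and $(\tau/2,\infty)$ contains at most four of the $\xi_i$. The number in each half-line is binomial with mean $k^{3/4+o(1)}$. Hence $\gamma_m$ is smaller than any power of $1/k$ for $m\ge k-4$.

Thus for large $k$, and then large $n$, every most probable subset has at most four elements. By symmetry, the selected subset contains $\Pi_1$ with probability at most $4/k$. □

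**Remark 3.1:** Gupta and Hande left open whether $R_s'$ satisfies an analogue of (1). Since $P^*$ may be arbitrarily close to $1$, Theorem 3.2 excludes any analogue that holds for all $F$ with a universal constant. It does not exclude the weaker possibility they raised, in which the constant depends on $n$ and the family of distributions is restricted.

## 4 Applications and Examples

**Example 4.1:** Take $k=2$, $P^*=0.9$ and $d=0.05$. The terms in Theorem 2.3 are $\tau^2/(4d^2)\approx328$ and $4/(3d)\approx27$. A design based on (1) must use the level $0.95$, for which the leading term is about $541$. These figures are asymptotic approximations and not exact sample sizes.

**Example 4.2:** We show that the threshold $1/2$ is needed. Let $\Pi_1$ be constant at $\frac12+d$, let the other populations be Bernoulli with mean $\frac12$, and let $2d\sqrt n\to\mu>0$. Then $P(CS|R_1)\to B(\mu)$.

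With probability tending to one, the largest competing total $M$ is attained only once. In that case only two populations can be selected by $R_1$. So $R_2$ is correct only if $P(S_1\ge M|X)\ge\frac12$, which requires $M\le n/2+nd+O(1)$. Hence

$$\limsup_{n\to\infty}P(CS|R_2)\le\Phi^{k-1}(\mu).$$

Now fix $0<P^*<1/2$, choose $\mu$ with $B(\mu)=P^*$, and let $k\to\infty$. Since $\max_{1<j\le k}\xi_j-\sqrt{2\log k}\to0$ in probability,

$$\mu=\sqrt{2\log k}+\Phi^{-1}(P^*)+o(1),\qquad \Phi^{k-1}(\mu)\to0 .$$

So $R_2$ almost always errs, while $R_1$ succeeds with probability about $P^*$. Neither Corollary 2.1 nor (7) remains true for all $k$ if $1/2$ is replaced by a smaller number.

**Example 4.3:** Consider location shifts of a continuous distribution, and transform the observations by its distribution function, as Gupta and Hande do. As the shifts tend to zero, the transformed observations become uniform and $\rho\to\frac{1/12}{1/4}=\frac13$. Suppose that $k$ is fixed, $n\to\infty$, the shifts tend to zero and $P(CS|R_1)\to p\in(\frac12,1)$. Corollary 2.1 gives

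$$\liminf P(CS|R_2)\ge\Phi\big(\sqrt3\,\Phi^{-1}(p)\big).$$

For $p=0.694$ and $p=0.871$ the bounds are about $0.81$ and $0.97$, whereas (1) gives $0.39$ and $0.74$. At these values of $P(CS|R_1)$, Gupta and Hande observed $0.912$ and $0.994$ for $R_2$. Their simulations used $n=23$ and an estimated centering, so the comparison is only illustrative.
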